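\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, natbib}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pto}{\overset{\mathcal{P}}{\to}}
\newcommand{\dto}{\overset{\mathcal{D}}{\to}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\LS}{\mathrm{LS}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Asymptotic Normality of Scaling Factor Estimators in
  Regularized Fingerprinting without a Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Regularized fingerprinting estimates the scaling factors of climate
  forcings by total least squares, with a weight matrix obtained from
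  control simulations. Li, Chen, Yan and Zhang derived the normal limit
  of this estimator and used it to compare nonlinear with linear
  shrinkage weights. We give a one-page proof of their limit theorem.
  The estimator solves an exact linear equation whose right-hand side
  is conditionally normal in every dimension, and Chebyshev's
  inequality does the rest. No central limit theorem, Taylor expansion
  or preliminary consistency result is used. The argument also
  determines the scope of the theorem: under the original assumptions,
  the conclusion holds if and only if the prewhitened error covariance
  matrix has norm $o_P(\sqrt N)$ in dimension $N$. This is automatic in
  the bounded setting that those authors study. Their further claim,
  that nonlinear shrinkage is always at least as efficient as linear
  shrinkage, is false as stated. For isotropic fingerprints we prove it
  above a threshold of signal strength, and show that no threshold works
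  for all covariance matrices and sample size ratios.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Detection and attribution studies ask how much of an observed change in
climate is due to each of several external forcings. Fingerprinting
answers by regressing the observations on simulated responses to the
forcings, and draws its conclusions from confidence intervals for the
coefficients, called scaling factors. Generalized least squares (GLS)
is appropriate when the responses are known \citep{allen1999}. Since
simulated responses are noisy, generalized total least squares (GTLS)
is used instead \citep{allen2003}.

Both methods need a weight matrix, which has to be estimated from a
limited number of control runs. \citet{ribes2013} invert the linear
shrinkage estimator of \citet{ledoit2004}. \citet{li2020}, referred to
below as LCYZ, invert a nonlinear shrinkage estimator. Their central
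result, Theorem~2, is the asymptotic normality of the GTLS estimator for
a weight that need not approach the true precision matrix. It is
accompanied by a reduction of the GLS loss (Theorem~1) and a comparison
of the two weights (Theorem~3). All our references to LCYZ are to the
arXiv version.

The existing proofs of the limit theorem go through a central limit
theorem. LCYZ first obtain consistency from the eigenvector lemmas of
\citet{gleser1981}. They then diagonalize the prewhitened covariance
matrix, expand a nonlinear score, prove that its Jacobian converges,
compute the covariance of its quadratic summands, and apply a central
limit theorem to their sum. \citet{li2025} use the same limit law to
tune linear shrinkage, and \citet{li2026} follow the same strategy of
proof for polynomial shrinkage. \citet{qiu2026} obtain the limit for
nonrandom weights from a central limit theorem for random fields. They
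allow non-normal errors, at the price of mixing and uniform
integrability conditions.

This paper makes two contributions. The first and main one is a proof
of the limit theorem from three elementary ingredients: an exact linear
equation for the estimator, the independence of uncorrelated jointly
normal vectors, and one Chebyshev bound used twice. The ingredients have
precedents. The eigenvector description of total least squares is
classical \citep{gleser1981}, and the right-hand side of our equation is
the score in the asymptotic expansion of
\citet[Equation~19]{qiu2026}. The independence of the two factors of
this score is the device behind the instrumental variable tests of
\citet{kleibergen2002} and \citet{moreira2003}; see
\citet{anderson1976} for the link between the two models. We use that
device in place of the central limit theorem. It also yields a necessary
and sufficient condition for the normal limit, which holds in the
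setting of LCYZ but is missing from their list of assumptions.

The second contribution concerns the comparison of the two weights, for
which LCYZ give only a sketch. That statement cannot be proved at full
strength, because it is false. We give a counterexample, and we prove
the strong signal version at which the sketch aims. The closest earlier
observation is that of \citet[Examples~1--2]{qiu2026}, who show that the
true precision matrix need not be the best GTLS weight.

Section~\ref{sec:rf} sets up the model. Section~\ref{sec:weight} states
the results, with theorems and assumptions numbered as their
counterparts in LCYZ. Counterexamples are given in
Section~\ref{sec:counter}, followed by a discussion in
Section~\ref{sec:disc}. The proofs are in the Supplementary Materials.
The proof of the limit theorem, in Appendix~\ref{app:main}, uses nothing
from the other appendices.

\section{Regularized Fingerprinting}
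\label{sec:rf}

We observe $Y \in \mathbb{R}^N$ and
$\tilde X \in \mathbb{R}^{N \times p}$ from the errors-in-variables
model
\[
  Y = X\beta_0 + \epsilon, \qquad
  \tilde X = X + (\nu_1, \ldots, \nu_p).
\]
The columns $X_1, \ldots, X_p$ of $X$ are the true fingerprints, and $p$
and $\beta_0$ are fixed. The errors have mean zero and a common
$N \times N$ covariance matrix $\Sigma$. If the $i$th fingerprint is
estimated by an average of $n_i$ runs, its error has covariance
$\Sigma/n_i$. As in LCYZ, we reduce to the common case by multiplying
that column by $\sqrt{n_i}$ and dividing its coefficient by
$\sqrt{n_i}$.

Let $\hat\Sigma$ be a positive definite matrix computed from control
runs $Z_1, \ldots, Z_n$, and let $W = \hat\Sigma^{-1}$ be the weight
matrix. The pair $(X, W)$, which may be random or fixed, is independent
of the errors. The GTLS estimator is
\begin{equation}
  \label{eq:gtls}
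  \hat\beta = \arg\min_{\beta}
  \frac{(Y - \tilde X\beta)^\top W (Y - \tilde X\beta)}
  {1 + \beta^\top\beta}.
\end{equation}
Throughout, we write
\[
  s = 1 + \beta_0^\top\beta_0, \qquad
  \Omega = I_p + \beta_0\beta_0^\top, \qquad
  A = W^{1/2}\Sigma W^{1/2}, \qquad
  \tau(M) = \Tr(M)/N.
\]
Thus $A$ is the error covariance matrix after prewhitening. The spectral
norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order.
Limits are taken as $N \to \infty$ with $n = n(N)$.

\section{Asymptotics with an Estimated Weight Matrix}
\label{sec:weight}

We begin with GLS, where the two shrinkage weights are introduced, and
then turn to GTLS. Section~\ref{sec:gls} is needed only for comparing
weights, and plays no part in Theorem~\ref{thm:normal}.

\subsection{GLS}
\label{sec:gls}

If $X$ is observed, the GLS estimator has conditional covariance matrix
\[
  V(W) = (X^\top W X)^{-1} X^\top W \Sigma W X (X^\top W X)^{-1}.
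\]

\begin{condition}
  \label{con:design}
  The matrix $X$ is independent of the control runs. Its entries are
  independent draws from a fixed distribution with mean zero, variance
  $\theta > 0$ and finite fourth moment.
\end{condition}

\begin{condition}
  \label{con:runs}
  The control runs are independent $\mathcal{N}(0, \Sigma)$ vectors, and
  $N/n \to c \in (0, \infty)$ with $c \ne 1$. The eigenvalues of
  $\Sigma$ lie in a fixed compact subset of $(0, \infty)$, and their
  empirical distribution converges to $H$.
\end{condition}

\begin{remark}
  Condition~\ref{con:design} is the isotropic design used in the proofs
  of Theorems~1 and~3 of LCYZ (see their Appendix~B.1), with four moments
  in place of twelve. The parameter $\theta$ is the signal strength.
  Condition~\ref{con:runs} is the usual setting of nonlinear shrinkage,
  for normal data.
\end{remark}

Let $S = n^{-1}\sum_k Z_k Z_k^\top$, let $F$ be its limiting spectral
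distribution, and let $m(z) = \int (\lambda - z)^{-1} dF(\lambda)$,
extended to $z > 0$ from the upper half-plane. The oracle shrinkage
function on the support of $F$ is
\begin{equation}
  \label{eq:oracle}
  \delta(\lambda) = \frac{\lambda}{|1 - c - c\lambda m(\lambda)|^2},
  \qquad \lambda > 0,
\end{equation}
with a separate positive value $\delta(0)$ when $c > 1$; see
Appendix~\ref{app:facts}. Let $w$ be a positive, bounded, continuous
function on $[0, \infty)$. We say that $W$ has \emph{profile} $w$ if
\[
  \|W\| = O_P(1) \quad\text{and}\quad \tau\{(W - w(S))^2\} \pto 0.
\]
Only the values of $w$ on the support of $F$ matter.

By the minimum variance estimator $\hat\Sigma_{\MV}$ we mean any
estimator whose inverse has profile $w_{\MV} = 1/\delta$. This covers
the oracle and every feasible version that is consistent for it in this
sense. LCYZ likewise identify their kernel estimator with the oracle in
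the limit, relying on the working paper version of \citet{ledoit2020};
we do not revisit the consistency of the kernel step. The inverse of the
linear shrinkage estimator $\hat\Sigma_{\LS}$ has a profile $w_{\LS}$,
computed in Appendix~\ref{app:facts}.

\begin{theorem}
  \label{thm:gls}
  Under Conditions~\ref{con:design}--\ref{con:runs}, if $W$ has profile
  $w$, then
  \[
    N V(W) \pto \frac{L(w)}{\theta} I_p, \quad\text{where}\quad
    L(w) = \lim \frac{\tau(W\Sigma W)}{\tau(W)^2}
    = \frac{\int w^2\delta \, dF}{(\int w \, dF)^2}.
  \]
  Hence minimizing the limiting trace or determinant of $NV(W)$ is
  equivalent to minimizing $L$. The minimizers are the profiles that are
  proportional to $w_{\MV}$ on the support of $F$.
\end{theorem}

Appendix~\ref{app:gls} has the proof, which is essentially that of LCYZ.
The loss $L$ and its minimizer come from \citet{ledoit2017} and
\citet{engle2019}.

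\subsection{GTLS}
\label{sec:gtls}

We now drop Conditions~\ref{con:design}--\ref{con:runs} and impose the
five assumptions of LCYZ. All limits in them are nonrandom.

\begin{assumption}
  \label{as:1}
  $X^\top W X/N \pto \Delta_1$, with $\Delta_1$ nonsingular.
\end{assumption}

\begin{assumption}
  \label{as:2}
  $\tau(A) \pto a > 0$.
\end{assumption}

\begin{assumption}
  \label{as:3}
  $\tau(A^2) \pto K > 0$.
\end{assumption}

\begin{assumption}
  \label{as:4}
  $X^\top W\Sigma W X/N \pto \Delta_2$, with $\Delta_2$ nonsingular.
\end{assumption}

\begin{assumption}
  \label{as:5}
  The vectors $\nu_1, \ldots, \nu_p, \epsilon$ are independent
  $\mathcal{N}(0, \Sigma)$.
\end{assumption}

\begin{theorem}
  \label{thm:normal}
  Under Assumptions~\ref{as:1}--\ref{as:5}, the minimizer
  in~\eqref{eq:gtls} exists and is unique with probability tending to
  one, and $\hat\beta - \beta_0 = O_P(N^{-1/2})$. Moreover,
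  \begin{equation}
    \label{eq:limit}
    \sqrt N(\hat\beta - \beta_0) \dto \mathcal{N}(0, \Xi), \qquad
    \Xi = s\,\Delta_1^{-1}(\Delta_2 + K\Omega^{-1})\Delta_1^{-1},
  \end{equation}
  if and only if
  \begin{equation}
    \label{eq:spike}
    \|A\|/\sqrt N \pto 0.
  \end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}, except for the necessity
of~\eqref{eq:spike}, which is in Appendix~\ref{app:nec}. Its idea is that
$\hat\beta - \beta_0$ equals a convergent matrix times
\[
  (\tilde X + Y\beta_0^\top)^\top W (Y - \tilde X\beta_0)/N.
\]
Given $(X, W)$, the two outer factors are independent, so the product is
exactly normal once we also condition on the first factor.

\begin{remark}
  LCYZ state~\eqref{eq:limit} without~\eqref{eq:spike}. In their setting
  $\|\Sigma\|$ is bounded by the assumptions of Ledoit and Wolf, and
  $\|W\|$ is taken to be bounded (their Appendix~B.1). Then
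  $\|A\| \le \|W\|\|\Sigma\| = O_P(1)$ and~\eqref{eq:spike} holds. Since
  the condition is also necessary, Theorem~\ref{thm:normal} covers every
  case in which the original statement is true. No relation between $N$
  and $n$ is needed.
\end{remark}

To compare the two shrinkage weights, write $K(w)$ for the limit in
Assumption~\ref{as:3} when $W$ has profile $w$, and put
$R(w) = K(w)/(\int w\,dF)^2$. Subscripts $\MV$ and $\LS$ on $L$, $R$ and
$\Xi$ indicate the weight used.

\begin{theorem}
  \label{thm:compare}
  Under Assumption~\ref{as:5} and
  Conditions~\ref{con:design}--\ref{con:runs}, every weight with a
  profile $w$ satisfies Assumptions~\ref{as:1}--\ref{as:4}
  and~\eqref{eq:spike}, with
  \begin{equation}
    \label{eq:split}
    \Xi = s\left\{\frac{L(w)}{\theta} I_p
      + \frac{R(w)}{\theta^2}\,\Omega^{-1}\right\}.
  \end{equation}
  Consequently $\Tr(\Xi_{\MV}) \le \Tr(\Xi_{\LS})$ if and only if
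  \[
    p\,\theta\,(L_{\LS} - L_{\MV}) \ge (p - 1 + 1/s)(R_{\MV} - R_{\LS}).
  \]
  There is a finite $\theta_0$, depending only on $H$ and $c$, such that
  $\Xi_{\MV} \preceq \Xi_{\LS}$ whenever $\theta \ge \theta_0$.
\end{theorem}

The proof is in Appendix~\ref{app:compare}. If each fingerprint is
averaged over $n_0$ runs, the rescaling in Section~\ref{sec:rf}
multiplies $\theta$ by $n_0$. The inequality of LCYZ therefore holds for
all sufficiently large $n_0$, which is the regime of their sketch.

\section{Counterexamples}
\label{sec:counter}

Assumptions~\ref{as:1}--\ref{as:5} alone do not imply~\eqref{eq:limit}.
Take $p = 1$, $W = I_N$, $\Sigma = \diag(\sqrt N, 1, \ldots, 1)$ and
$X = (0, 1, \ldots, 1)^\top$. The assumptions hold with
$\Delta_1 = \Delta_2 = a = 1$ and $K = 2$. However, $\|A\| = \sqrt N$,
so~\eqref{eq:limit} fails by Theorem~\ref{thm:normal}.

Theorem~3 of LCYZ asserts $\Tr(\Xi_{\MV}) \le \Tr(\Xi_{\LS})$ under
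Assumptions~\ref{as:1}--\ref{as:5}. This fails even with bounded
spectra, an isotropic design and any prescribed signal strength.

\begin{proposition}
  \label{prop:counter}
  For every $p$, $\beta_0$ and $\theta > 0$, there are $H$ and
  $c \in (0, 1)$ such that, in the setting of Theorem~\ref{thm:compare},
  $\Xi_{\MV} - \Xi_{\LS}$ is positive definite.
\end{proposition}

The construction, in Appendix~\ref{app:counter}, gives $\Sigma$ a small
fraction of large eigenvalues, so that $\hat\Sigma_{\LS}$ hardly shrinks
at all. For small $c$, nonlinear shrinkage then gains little in the term
$L$ of~\eqref{eq:split} and loses more in the measurement error term
$R$.

\section{Discussion}
\label{sec:disc}

With normal errors, the limit law of the GTLS estimator reduces to a law
of large numbers for two quadratic forms. One gives the matrix
$\Delta_1$, and the other gives the conditional variance of the score.
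The normal limit fails exactly when this variance does not concentrate.
The argument depends on Assumption~\ref{as:5}, and for non-normal errors
one still needs a central limit theorem, as in \citet{qiu2026}.

Proposition~\ref{prop:counter} does not conflict with the simulations of
LCYZ, which concern particular covariance matrices. It does support
tuning the weight by an estimate of the whole of $\Tr(\Xi)$, as
\citet{li2025, li2026} do. Our example has small $c$, whereas
applications often have $c > 1$. We have not determined how large
$\theta_0$ can be in that range.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Justification in the GLS Case}

\subsection{Background on the Shrinkage Weights}
\label{app:facts}

We use three published results, valid under Condition~\ref{con:runs}.
None is used for Theorem~\ref{thm:normal}. Let
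$S_0 = \Sigma^{-1/2} S \Sigma^{-1/2}$, a white Wishart matrix, and let
$h_k = \int t^k dH(t)$.

\begin{enumerate}
\item[(F1)] \citep{silverstein1995, choi1995, peche2011}. The
  distribution $F$ has compact support, and for $\operatorname{Im} z > 0$,
  \begin{equation}
    \label{eq:mp}
    m(z) = \int \frac{dH(t)}{t\{1 - c - czm(z)\} - z}.
  \end{equation}
  The function $m$ extends continuously to $(0, \infty)$, where $F$ has
  density $\operatorname{Im} m/\pi$. Zero lies outside the support if
  $c < 1$ and is an isolated atom if $c > 1$. With $\delta$ as
  in~\eqref{eq:oracle}, and a suitable constant $\delta(0) > 0$ if
  $c > 1$, every bounded continuous $g$ satisfies
  \[
    \tau\{g(S)\} \pto \int g\,dF, \qquad
    \tau\{g(S)\Sigma\} \pto \int g\delta\,dF.
  \]
\item[(F2)] \citep[Chapters~3 and~5]{bai2010}. We have
  $\|S_0\| \pto (1 + \sqrt c)^2$. If $c < 1$, the least eigenvalue of
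  $S_0$ tends to $(1 - \sqrt c)^2$, and the Mar\v{c}enko--Pastur law
  gives $\tau(S_0^{-1}) \pto (1 - c)^{-1}$ and
  $\tau(S_0^{-2}) \pto (1 - c)^{-3}$.
\item[(F3)] \citep{collins2006}. Since $S_0$ is orthogonally invariant,
  $S_0$ and $\Sigma$ are asymptotically free. In particular, the
  normalized trace of each word in $S_0$ and $\Sigma$ converges in
  probability to a constant determined by $(H, c)$, and
  $\tau(S_0^j\Sigma^k) - \tau(S_0^j)\tau(\Sigma^k) \pto 0$ for integers
  $j, k \ge 0$.
\end{enumerate}

The estimator of \citet{ledoit2004} is
$\hat\Sigma_{\LS} = \hat\alpha\,\tau(S) I_N + (1 - \hat\alpha) S$, where
\[
  \hat\alpha = \min\left\{1,\;
    \frac{n^{-2}\sum_k \tau\{(Z_k Z_k^\top - S)^2\}}
    {\tau(S^2) - \tau(S)^2}\right\}.
\]
The numerator equals $(n^2 N)^{-1}\sum_k \|Z_k\|^4 - \tau(S^2)/n$, which
tends to $ch_1^2$. Also $\tau(S) \pto h_1$ and
$\tau(S^2) \pto h_2 + ch_1^2$. Hence
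\begin{equation}
  \label{eq:ls}
  w_{\LS}(\lambda) = \frac{1}{\alpha h_1 + (1 - \alpha)\lambda}, \qquad
  \alpha = \frac{ch_1^2}{h_2 - h_1^2 + ch_1^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gls}}
\label{app:gls}

\begin{proof}
  Let $M$ be symmetric and independent of $X$, with $\|M\| = O_P(1)$.
  Given $M$, the variable $X_i^\top M X_j$ has mean
  $1_{\{i = j\}}\theta\Tr(M)$ and variance at most a constant times
  $\Tr(M^2)$. Therefore $X^\top M X/N - \theta\tau(M) I_p \pto 0$.

  For symmetric $M_1$ we have
  $|\tau(M_1 M_2)| \le \tau(M_1^2)^{1/2}\|M_2\|$. So $W$ may be replaced
  by $w(S)$, with error $o_P(1)$, in the normalized trace of any word in
  $W$ and $\Sigma$. Taking $M = W$ and $M = W\Sigma W$ and using (F1), we
  obtain Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:4} with
  \begin{equation}
    \label{eq:deltas}
    \Delta_1 = \theta\Big(\int w\,dF\Big) I_p, \qquad
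    a = \int w\delta\,dF, \qquad
    \Delta_2 = \theta\Big(\int w^2\delta\,dF\Big) I_p.
  \end{equation}
  Thus $NV(W) \pto \Delta_1^{-1}\Delta_2\Delta_1^{-1} = L(w) I_p/\theta$.
  By the Cauchy--Schwarz inequality,
  $(\int w\,dF)^2 \le \int w^2\delta\,dF \int \delta^{-1} dF$, with
  equality exactly when $w\delta$ is constant on the support of $F$.
\end{proof}

\section{Justification in the GTLS Case}

\subsection{Proof of Theorem~\ref{thm:normal}}
\label{app:main}

\begin{proof}
  Put $B = (I_p, \beta_0)$ and $b = (-\beta_0^\top, 1)^\top$, so that
  $Bb = 0$, $BB^\top = \Omega$ and $b^\top b = s$. The data matrix is
  \[
    D = (\tilde X, Y) = XB + E, \qquad
    E = (\nu_1, \ldots, \nu_p, \epsilon).
  \]
  Let $M$ be a symmetric matrix determined by $W$ and $\Sigma$, and let
  $E_j$ be the $j$th column of $E$. Given $(X, W)$, the variable
  $X_i^\top M E_j$ has mean zero and variance $X_i^\top M\Sigma M X_i$,
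  while $E_j^\top M E_k$ has mean $1_{\{j = k\}}\Tr(M\Sigma)$ and
  variance at most $2\Tr\{(M\Sigma)^2\}$. Chebyshev's inequality gives
  \begin{equation}
    \label{eq:cheb}
    D^\top M D = B^\top X^\top M X B + \Tr(M\Sigma) I_{p+1}
    + O_P\big(v(M)^{1/2}\big),
  \end{equation}
  where $v(M) = \Tr(X^\top M\Sigma M X) + \Tr\{(M\Sigma)^2\}$. By
  Assumptions~\ref{as:3} and~\ref{as:4}, $v(W) = O_P(N)$.

  \medskip\noindent\emph{Step 1: an exact linear equation.}
  Let $G = D^\top W D/N$ and let $\mu$ be its least eigenvalue.
  By~\eqref{eq:cheb} with $M = W$, we have
  $G \pto B^\top\Delta_1 B + aI_{p+1}$. The matrix $B^\top\Delta_1 B$ is
  positive semidefinite and singular, so $\mu \pto a$. With
  $J = (I_p, 0)^\top$ we have $BJ = I_p$, and hence
  \[
    P_N := B(G - \mu I_{p+1})J \pto \Omega\Delta_1.
  \]
  So $P_N$ is invertible with probability tending to one. On that event,
  the kernel of $G - \mu I_{p+1}$ contains no nonzero vector of the form
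  $Jx$, and therefore contains exactly one vector with last
  coordinate~$1$. The objective in~\eqref{eq:gtls} is $N$ times the
  Rayleigh quotient of $G$ at
  $(-\beta^\top, 1)^\top = b - J(\beta - \beta_0)$. It thus has a unique
  minimizer, given by
  $(G - \mu I_{p+1})\{b - J(\hat\beta - \beta_0)\} = 0$. Multiplying by
  $\sqrt N B$ and using $Bb = 0$, we get
  \begin{equation}
    \label{eq:exact}
    P_N\sqrt N(\hat\beta - \beta_0) = U_N, \qquad
    U_N := N^{-1/2}(DB^\top)^\top W (Db).
  \end{equation}

  \medskip\noindent\emph{Step 2: conditional normality.}
  For fixed vectors $x$ and $y$,
  $\operatorname{Cov}(Ex, Ey) = (x^\top y)\Sigma$. Since $Bb = 0$, the
  vector $Db = Eb \sim \mathcal{N}(0, s\Sigma)$ is independent of
  $(X, W, EB^\top)$. That triple determines
  $DB^\top = X\Omega + EB^\top$. Consequently,
  \begin{equation}
    \label{eq:cond}
    U_N \mid (X, W, EB^\top) \sim \mathcal{N}(0, sQ_N), \qquad
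    Q_N := BD^\top W\Sigma W DB^\top/N.
  \end{equation}

  \medskip\noindent\emph{Step 3: the conditional variance.}
  Apply~\eqref{eq:cheb} with $M = W\Sigma W = W^{1/2} A W^{1/2}$. Here
  $\Tr(M\Sigma) = \Tr(A^2)$ and
  \[
    v(M) = \Tr(X^\top W^{1/2} A^3 W^{1/2} X) + \Tr(A^4)
    \le \|A\|^2 v(W).
  \]
  It follows that
  \[
    Q_N = Q + o_P(1) + O_P\big(\|A\|/\sqrt N\big), \qquad
    Q := \Omega\Delta_2\Omega + K\Omega.
  \]
  As $\|A\|^2 \le \Tr(A^2) = O_P(N)$, we always have $Q_N = O_P(1)$. So
  $U_N = O_P(1)$ and $\hat\beta - \beta_0 = O_P(N^{-1/2})$.
  If~\eqref{eq:spike} holds, then $Q_N \pto Q$, and~\eqref{eq:cond} gives
  $U_N \dto \mathcal{N}(0, sQ)$. By~\eqref{eq:exact} and Slutsky's lemma,
  $\sqrt N(\hat\beta - \beta_0)$ has a centered normal limit with
  covariance $s(\Omega\Delta_1)^{-1} Q (\Delta_1\Omega)^{-1} = \Xi$.
\end{proof}

\subsection{Necessity of the Norm Condition in
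  Theorem~\ref{thm:normal}}
\label{app:nec}

\begin{proof}
  Suppose that~\eqref{eq:limit} holds. Then
  $U_N \dto \mathcal{N}(0, sQ)$ by~\eqref{eq:exact}. Let $q_N$ and $q$ be
  the $(1,1)$ entries of $Q_N$ and $Q$. By~\eqref{eq:cond}, the first
  coordinate of $U_N$ has characteristic function
  $\mathbb{E}\exp(-st^2 q_N/2)$. The Laplace transform of $q_N$ therefore
  converges to that of the constant $q$, and $q_N \pto q$.

  Now $Nq_N$ is the squared length of the first column of
  $A^{1/2} W^{1/2} DB^\top$. Given $(X, W)$, this column is normal with
  covariance $\Omega_{11} A^2$, and $\Omega_{11} \ge 1$. Separating its
  component along a leading eigenvector of $A$, we can write
  \[
    q_N = (u + \sigma\xi)^2 + r, \qquad \sigma \ge \|A\|/\sqrt N,
  \]
  with $\xi$ standard normal and independent of $(u, \sigma, r)$. For
  $\eta > 0$, the set $\{x : |x^2 + r - q| \le \eta\}$ has Lebesgue
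  measure at most $2\sqrt{2\eta}$. The conditional density of
  $u + \sigma\xi$ is at most $1/(\sigma\sqrt{2\pi})$. Hence, for every
  $\varepsilon > 0$,
  \[
    \Pr\big(\|A\| > \varepsilon\sqrt N\big)
    \le \Pr(|q_N - q| > \eta) + 2\sqrt\eta/\varepsilon.
  \]
  Letting $N \to \infty$ and then $\eta \to 0$ proves~\eqref{eq:spike}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}
\label{app:compare}

\begin{proof}
  Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:4} were checked in
  Appendix~\ref{app:gls}, and $\|A\| = O_P(1)$. For
  Assumption~\ref{as:3}, replace $W$ by $w(S)$ in
  $\tau(A^2) = \tau(W\Sigma W\Sigma)$. By (F2), a fixed compact interval
  contains the spectrum of $S$ with probability tending to one, and there
  we approximate $w$ uniformly by polynomials. Each
  $\tau(S^j\Sigma S^k\Sigma)$ is the normalized trace of a word in $S_0$
  and $\Sigma$, so $K(w)$ exists by (F3). Since
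  $\tau(A^2) \ge \tau(A)^2$, we have $K(w) \ge a^2 > 0$.

  Substituting~\eqref{eq:deltas} in~\eqref{eq:limit}
  gives~\eqref{eq:split}, and so
  \begin{equation}
    \label{eq:diff}
    \Xi_{\LS} - \Xi_{\MV} = \frac{s}{\theta^2}
    \big\{\theta(L_{\LS} - L_{\MV}) I_p
    - (R_{\MV} - R_{\LS})\Omega^{-1}\big\}.
  \end{equation}
  The eigenvalues of $\Omega^{-1}$ are $1/s$ and $p - 1$ ones, which
  gives the trace criterion. By Theorem~\ref{thm:gls},
  $L_{\LS} \ge L_{\MV}$. If the inequality is strict, take
  $\theta_0 = \max(R_{\MV} - R_{\LS}, 0)/(L_{\LS} - L_{\MV})$. Otherwise
  the two profiles are proportional on the support of $F$. Since $R$ is
  invariant under scaling of the weight, $\Xi_{\LS} = \Xi_{\MV}$ for
  every $\theta$ in that case.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

\begin{proof}
  Let $H$ be the law of $T_1 + T_2/\eta$, where $T_1$ has the symmetric
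  triangular density on $[1, 2]$ and $T_2$ is an independent
  Bernoulli$(\eta)$ variable. Then $h_1 = 5/2$, $h_{-1} \le 1$ and
  $h_2 - h_1^2 \ge (1 - \eta)/\eta$. Fix $\eta > 0$ so small that
  \begin{equation}
    \label{eq:kappa}
    \kappa := \frac{h_1^3}{h_2 - h_1^2} < \frac{1}{2(1 + s\theta)}.
  \end{equation}
  Let $\Sigma$ be diagonal, with the $i/(N+1)$ quantiles of $H$ as its
  entries, so that $\Sigma \succeq I_N$. We bound the limits $L$ and $R$
  for each $c < 1$, and then let $c \to 0$ with $H$ fixed.

  \medskip\noindent\emph{Linear shrinkage.}
  By (F2), (F3) and polynomial approximation of $1/x$,
  \begin{equation}
    \label{eq:inverse}
    \tau(S^{-1}) \pto \int\frac{dF}{\lambda} = \frac{h_{-1}}{1 - c},
    \qquad
    \tau(S^{-2}\Sigma) = \tau(S_0^{-2}\Sigma^{-1})
    \pto \frac{h_{-1}}{(1 - c)^3}.
  \end{equation}
  By~\eqref{eq:ls} and scale invariance, we may compute $L_{\LS}$ and
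  $R_{\LS}$ with $W = (S + \kappa c I_N)^{-1}$. This matrix satisfies
  $W^2 \preceq S^{-2}$ and
  $0 \preceq \Sigma^{1/2} W \Sigma^{1/2} \preceq S_0^{-1}$. Moreover, $F$
  is supported in $[(1 - \sqrt c)^2, \infty)$. These three facts give,
  in order,
  \begin{gather*}
    \lim\tau(W\Sigma W) \le \frac{h_{-1}}{(1 - c)^3}, \qquad
    \lim\tau(W\Sigma W\Sigma) \le \frac{1}{(1 - c)^3}, \\
    \lim\tau(W) \ge \frac{h_{-1}}{1 - c}
    \left\{1 + \frac{\kappa c}{(1 - \sqrt c)^2}\right\}^{-1}.
  \end{gather*}
  Therefore
  \begin{equation}
    \label{eq:upper}
    \max\big(h_{-1} L_{\LS},\, h_{-1}^2 R_{\LS}\big)
    \le \frac{1}{1 - c}
    \left\{1 + \frac{\kappa c}{(1 - \sqrt c)^2}\right\}^2
    = 1 + (1 + 2\kappa)c + o(c).
  \end{equation}

  \medskip\noindent\emph{Nonlinear shrinkage.}
  Put $\omega = \int\delta^{-1} dF$. Then $L_{\MV} = 1/\omega$. Also
  $a = 1$ by~\eqref{eq:deltas}, so $K \ge 1$ and
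  $R_{\MV} \ge 1/\omega^2$. To bound $\omega$, expand~\eqref{eq:oracle}:
  \[
    \frac{1}{\delta(\lambda)} = \frac{(1 - c)^2}{\lambda}
    - 2c(1 - c)\operatorname{Re} m(\lambda)
    + c^2\frac{|\lambda m(\lambda)|^2}{\lambda}.
  \]
  The middle term has $F$-integral zero. Indeed, $\operatorname{Re} m$ is
  a constant multiple of the Hilbert transform of the continuous,
  compactly supported density of $F$, and the Hilbert transform is
  skew-adjoint on $L^2(\mathbb{R})$.

  For the last term, let $\operatorname{Im} z > 0$ and define $\zeta$ by
  $-1/\zeta = -(1 - c)/z + cm(z)$. The right-hand side has positive
  imaginary part, so $\operatorname{Im}\zeta > 0$.
  Equation~\eqref{eq:mp} becomes
  \[
    zm(z) = \zeta\int\frac{dH(t)}{t - \zeta}.
  \]
  Since $H$ has a Lipschitz density with compact support, the integral is
  bounded on the upper half-plane and is $O(1/|\zeta|)$ at infinity.
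  Hence $|\lambda m(\lambda)| \le C$ for a constant $C$ that depends on
  $H$ but not on $c$. With~\eqref{eq:inverse}, this gives
  $\omega \le h_{-1}\{1 - c + C^2c^2/(1 - c)\}$, and so
  \begin{equation}
    \label{eq:lower}
    h_{-1} L_{\MV} \ge 1 + c + o(c), \qquad
    h_{-1}^2 R_{\MV} \ge 1 + 2c + o(c).
  \end{equation}

  \medskip\noindent\emph{Comparison.}
  Since $\kappa < 1/2$, the bounds~\eqref{eq:upper} and~\eqref{eq:lower}
  give $R_{\MV} > R_{\LS}$ for small $c$. Inserting them
  in~\eqref{eq:diff} and using $\Omega^{-1} \succeq I_p/s$, we obtain
  \[
    \Xi_{\MV} - \Xi_{\LS} \succeq \frac{c}{\theta^2 h_{-1}^2}
    \big\{1 - 2\kappa - 2\kappa s\theta h_{-1} + o(1)\big\} I_p.
  \]
  By~\eqref{eq:kappa} and $h_{-1} \le 1$, the right-hand side is positive
  definite for all sufficiently small $c > 0$.
\end{proof}

\end{document}
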